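# A Short Proof of Posterior Error Bounds for Piecewise-Linear Kernel Approximation Using a Bordered Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a Gaussian process kernel by a piecewise-linear approximation lets mixed-integer solvers optimize acquisition functions globally. Xie, Zhang, Paulson and Tsay (2025) justify this replacement by showing that, with $N$ observations, a kernel error $\epsilon_M$ moves the posterior mean by at most $C_\mu N^2\epsilon_M$ and the standard deviation by at most $C_\sigma N\epsilon_M^{1/2}$. This work gives a simpler proof of their theorem. Once the test point is added to the Gram matrix, the errors in the mean and the variance are two values of one bilinear form, and Cauchy–Schwarz bounds both. No difference of inverses is expanded and no term is discarded. The argument recovers the original constants and lowers both exponents of $N$.

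## 1 INTRODUCTION

Bayesian optimization (BO) selects each experiment by optimizing an acquisition function built from a Gaussian process (GP) posterior. The PK-MIQP method of Xie et al. (2025) solves this inner problem as a mixed-integer quadratic program, after replacing the kernel by an approximation with $M$ linear pieces and uniform error $\epsilon_M$.

The guarantees for the method rest on their Theorem 4.3. It compares the true posterior mean and standard deviation $\mu,\sigma$ with their approximations $\tilde\mu,\tilde\sigma$:

$$
|\mu(x)-\tilde\mu(x)|\le C_\mu N^2\epsilon_M,\qquad
|\sigma(x)-\tilde\sigma(x)|\le C_\sigma N\epsilon_M^{1/2}. \tag{1}
$$

The original proof expands the two errors separately, using the resolvent identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ in each. This produces five matrix products, with up to five factors each. All five are estimated, three are then dropped because $N\gg1$, and a case distinction converts variances to standard deviations.

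In this paper, we keep the data and the test point in one matrix, so that each error is a single term. Our contributions are the following:

1. We prove (1) from one bilinear identity, under the hypotheses that the original proof uses.
2. We obtain from the same argument the smaller factors $N^{3/2}$ and $N^{3/4}$.
3. For fine approximations, we remove the hypothesis on the approximated inverse and reach $N^{3/2}$ and $N^{1/2}$, which are optimal among general uniform perturbations.

The proof of (1) consists of the proof of Theorem 4.3 below and uses nothing that follows it.

## 2 RELATED WORK

The effect of kernel approximation on prediction is well studied. Cortes et al. (2010) bound it for kernel ridge regression through the resolvent identity. Mutný and Krause (2018) transfer uniform kernel error to posterior moments and regret for quadrature Fourier features. Greengard et al. (2022) obtain a mean error of order $N^2\epsilon$ at new targets; see also Barnett et al. (2023, Eq. (10)). Moreno et al. (2025) treat structured kernel interpolation. More recently, Nuijten et al. (2026, Lemma 2) bound the mean and covariance errors by telescoping and the resolvent identity. Their bounds have two and three terms, matching the expansions of Xie et al. (2025).

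The ingredients of our proof are classical. Applying an enlarged Gram matrix to the vector of interpolation weights underlies the uncertainty relation of Schaback (1995), which also bounds those weights by positivity; see Wendland (2005, Chapter 12). Our variance identity is an exact form of the first-order perturbation formula for Schur complements (Stewart, 1995). Writing an output error as a residual paired with a dual solution is standard in numerical analysis (Giles and Süli, 2002). The contribution here is to combine these ideas into one proof of both halves of (1).

## 3 BACKGROUND

### 3.1 Gaussian Processes

Let $K$ be a positive semidefinite kernel on a set $D$. We observe outputs $y\in\mathbb R^N$ at points $X=(x_1,\dots,x_N)$. Put $A=K_{XX}+\sigma_\epsilon^2I$ for noisy data and $A=K_{XX}$ for noise-free data. In the latter case, $\sigma_\epsilon^2>0$ denotes a lower bound on the eigenvalues of $A$.

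For a test point $x$, write $k=K_{Xx}$. The posterior mean and variance are

$$
\mu(x)=k^TA^{-1}y,\qquad \sigma^2(x)=K_{xx}-k^TA^{-1}k\ \ge 0 .
$$

All norms are Euclidean or spectral.

### 3.2 Approximated Posterior

Given an approximated kernel $\tilde K$, define $\tilde A$ and $\tilde k$ in the same way, with the same noise term. Set

$$
\tilde\mu(x)=\tilde k^T\tilde A^{-1}y,\qquad
\tilde V(x)=\tilde K_{xx}-\tilde k^T\tilde A^{-1}\tilde k,\qquad
\tilde\sigma(x)=\sqrt{\max\{\tilde V(x),0\}} .
$$

Xie et al. (2025) take $\tilde V$ to be nonnegative, in which case this is their definition. We need neither that condition nor positive definiteness of $\tilde A$.

## 4 METHODOLOGY

### 4.1 Assumptions

We work under three assumptions.

- **(A1)** $\tilde K$ is symmetric and agrees with $K$ on the diagonal. Everywhere, $|K-\tilde K|\le\epsilon_M$ and $|K|,|\tilde K|\le\sigma_{\max}^2$.
- **(A2)** $\|A^{-1}\|\le\sigma_\epsilon^{-2}$ and $\|\tilde A^{-1}\|\le\sigma_\epsilon^{-2}$.
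- **(A3)** $\|y\|\le\sqrt N$.

Write $\rho=\sigma_{\max}^2/\sigma_\epsilon^2$. In this notation, the constants given by Xie et al. for $N\gg1$ are

$$
C_\mu=\sigma_\epsilon^{-2}\rho,\qquad C_\sigma=\rho. \tag{2}
$$

Two remarks relate the assumptions to their proof.

*Remark 4.1.* Both (A1) and (A3) are used in their Appendix A. Assumption (A1) holds for a piecewise-linear interpolant of a radial kernel with a breakpoint at distance zero. Assumption (A3) comes from scaling the outputs to $[0,1]$.

*Remark 4.2.* Their Section 3.1 states the conditioning assumption as $\|K_{XX}\|\ge\sigma_\epsilon^2$. What their proof uses is (A2): it arrives at (2) by replacing the norms of both inverses by $\sigma_\epsilon^{-2}$. Section 5.1 shows that (1) is false if $\tilde A^{-1}$ is left uncontrolled.

### 4.2 Theoretical Analysis

**Theorem 4.3.** *Assume (A1)–(A3). For every $N\ge1$ and $x\in D$,*

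$$
\begin{aligned}
|\mu(x)-\tilde\mu(x)|&\le \sigma_\epsilon^{-2}\sqrt{1+\rho}\;N^{3/2}\epsilon_M,\\
|\sigma(x)-\tilde\sigma(x)|^2&\le \sqrt{(1+\rho)(1+N\rho^2)}\;N\epsilon_M .
\end{aligned} \tag{3}
$$

*Hence (1) holds for all $N$, with constants depending only on $\sigma_\epsilon$ and $\sigma_{\max}$. It holds with the constants (2) whenever $N\rho^2\ge\rho+2$, and so for every $N$ if $\rho\ge2$.*

*Proof.* Border the two Gram matrices with the test point:

$$
G=\begin{pmatrix}K_{xx}&k^T\\ k&A\end{pmatrix},\qquad
\tilde G=\begin{pmatrix}\tilde K_{xx}&\tilde k^T\\ \tilde k&\tilde A\end{pmatrix},\qquad E=G-\tilde G .
$$

With $w=A^{-1}k$, the vectors

$$
v=\begin{pmatrix}1\\-w\end{pmatrix},\qquad
u=\begin{pmatrix}1\\-\tilde A^{-1}\tilde k\end{pmatrix},\qquad
z=\begin{pmatrix}0\\ \tilde A^{-1}y\end{pmatrix}
$$

satisfy $Gv=\binom{\sigma^2}{0}$, $\tilde Gu=\binom{\tilde V}{0}$ and $\tilde Gz=\binom{\tilde\mu}{y}$. Letting $G$ act to the right and the symmetric matrix $\tilde G$ to the left, we read off

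$$
z^TEv=\mu-\tilde\mu,\qquad u^TEv=\sigma^2-\tilde V. \tag{4}
$$

The matrix $E$ is symmetric with zero diagonal. Its absolute row sums are at most $N\epsilon_M$, so $\|E\|\le N\epsilon_M$. Also,

$$
\sigma_\epsilon^2\|w\|^2\le w^TAw=K_{xx}-\sigma^2\le\sigma_{\max}^2 .
$$

This inequality and (A1)–(A3) give

$$
\|v\|^2\le1+\rho,\qquad \|u\|^2\le1+N\rho^2,\qquad \|z\|\le\sigma_\epsilon^{-2}\sqrt N .
$$

Cauchy–Schwarz in (4) now yields (3), because $|\sigma-\tilde\sigma|^2\le|\sigma^2-\tilde\sigma^2|\le|\sigma^2-\tilde V|$.

Finally, if $1+\rho\le N\rho^2-1$, the two square roots in (3) are at most $\rho\sqrt N$ and $N\rho^2$, respectively. This gives (1) with the constants (2). $\square$

*Remark 4.4.* The condition $N\rho^2\ge\rho+2$ makes the original "$N\gg1$" explicit. The implementation of Xie et al. has $\rho=2\cdot10^7$, so every $N$ qualifies.

The particular constants (2) do need some such condition. Take one noisy observation $y=1$ with prior variance $\sigma_{\max}^2$. Wherever $|k-\tilde k|=\epsilon_M>0$, the mean error is $\sigma_\epsilon^{-2}\epsilon_M/(1+\rho)$. This exceeds $C_\mu\epsilon_M$ when $\rho(1+\rho)<1$.

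*Remark 4.5.* For dot-product kernels, $K$ and $\tilde K$ may differ on the diagonal. Then $\|E\|\le(N+1)\epsilon_M\le 2N\epsilon_M$, and the theorem holds with $2\epsilon_M$ in place of $\epsilon_M$.

### 4.3 Consequences

When the approximation is fine, the condition on $\tilde A$ can be dropped and the second bound improves.

**Lemma 4.6.** *Assume (A1), (A3), $\|A^{-1}\|\le\sigma_\epsilon^{-2}$ and $N\epsilon_M\le\sigma_\epsilon^2/2$. Then $\tilde A$ is invertible, and*

$$
|\mu-\tilde\mu|\le2\sigma_\epsilon^{-2}\sqrt{1+\rho}\;N^{3/2}\epsilon_M,\qquad
|\sigma-\tilde\sigma|\le\sqrt{2(1+\rho)N\epsilon_M}.
$$

*Proof.* Since $\|A-\tilde A\|\le N\epsilon_M$, the eigenvalues of $\tilde A$ are at least $\sigma_\epsilon^2/2$. Thus $\|z\|\le2\sigma_\epsilon^{-2}\|y\|$, and (4) gives the first bound.

Identity (4) holds for arbitrary $y$, so

$$
|y^T(w-\tilde A^{-1}\tilde k)|=|z^TEv|\le\|y\|\,\|v\|\quad\text{for all }y\in\mathbb R^N .
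$$

Therefore $\|u-v\|\le\|v\|$ and $\|u\|\le2\|v\|$. Using this in (4) gives the second bound. $\square$

The regret bound of Xie et al. (2025, Theorem 4.4) follows from (1) essentially as in their paper. Let $f\sim\mathcal{GP}(0,K)$ on a compact convex set $D\subset[0,r]^d$, observed with independent $\mathcal N(0,\sigma_\epsilon^2)$ noise. Suppose that, for some $a,b>0$ and all $j$ and $L>0$,

$$
\Pr\Big\{\sup_D|\partial f/\partial x_j|>L\Big\}\le ae^{-(L/b)^2}.
$$

For $\delta\in(0,1)$, put

$$
\beta_t=2\log\frac{2t^2\pi^2}{3\delta}+2d\log\Big(t^2dbr\sqrt{\log(4da/\delta)}\Big),
$$

with $a,b$ taken large enough that the second term is defined and nonnegative. Let $\alpha_t=\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1}$ be the lower confidence bound after $t-1$ observations. Let $\tilde\alpha_t$ be its analogue for a kernel with $M_t$ pieces, and let $x^*$ minimize $f$.

Like Xie et al., we quote the following from Srinivas et al. (2012, proof of Theorem 2, Lemmas 5.5–5.8). If each $x_t$ is chosen from past data, then with probability at least $1-\delta$, for every $t$ there is a point $[x^*]_t\in D$ with

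$$
f(x_t)\le\alpha_t(x_t)+2\beta_t^{1/2}\sigma_{t-1}(x_t),\qquad
f(x^*)\ge\alpha_t([x^*]_t)-1/t^2. \tag{5}
$$

**Theorem 4.7.** *In this setting, let $x_t$ minimize $\tilde\alpha_t$ over $D$. Let $C_\mu,C_\sigma$ be constants from Theorem 4.3 valid for all $N$. With probability at least $1-\delta$, every round in which (A1)–(A3) hold satisfies*

$$
f(x_t)-f(x^*)\le2\beta_t^{1/2}\sigma_{t-1}(x_t)+\frac1{t^2}+2C_\mu t^2\epsilon_{M_t}+2C_\sigma\beta_t^{1/2}t\,\epsilon_{M_t}^{1/2}.
$$

*Proof.* Let $\Delta_t=\sup_D|\alpha_t-\tilde\alpha_t|$. The choice of $x_t$ gives $\alpha_t(x_t)-\alpha_t([x^*]_t)\le2\Delta_t$. Subtract the inequalities in (5) and bound $\Delta_t$ by (1). In the first round there are no data, and $\Delta_1=0$. $\square$

*Remark 4.8.* The last coefficient is $2$, where the original has $4$. Under (A1) and (A3), Lemma 4.6 makes $\sum_t\Delta_t$ finite if $\epsilon_{M_t}\le\frac12\sigma_\epsilon^2t^{-3-\eta}$ for some $\eta>0$. The original schedule is $t^{-4-\eta}$.

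A GP sample need not satisfy (A3). If (A3) fails, linearity in $y$ shows that the mean bounds still hold after multiplication by $\|y\|/\sqrt N$.

## 5 RESULTS

Two examples show the limits of the statements above.

### 5.1 The approximated inverse must be controlled

Take the RBF kernel $\kappa(r)=e^{-r^2/2}$ on $D=[0,3h]$, interpolated linearly at distances $0,h,3h$. Place the data at $0,h,2h$. The quadratic form of $\tilde K_{XX}$ at $(1,-2,1)$ equals

$$
6-7\kappa(h)+\kappa(3h)=-h^2+O(h^4).
$$

Fix $h$ small enough that this is negative. Let $-\lambda_0<0$ be the least eigenvalue of $\tilde K_{XX}$, with unit eigenvector $q$, and choose $i$ with $q_i\ne0$.

For noise variance $\sigma_\epsilon^2>\lambda_0$, outputs $y=e_i$ and test point $x_i$, we have $\tilde k=(\tilde A-\sigma_\epsilon^2I)e_i$. Hence

$$
\tilde\mu(x_i)=1-\sigma_\epsilon^2(\tilde A^{-1})_{ii}\le1-\frac{\sigma_\epsilon^2q_i^2}{\sigma_\epsilon^2-\lambda_0}\longrightarrow-\infty
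\qquad\text{as }\sigma_\epsilon^2\downarrow\lambda_0 .
$$

Meanwhile $\mu(x_i)$ and the bound given by (1)–(2) stay bounded. So a hypothesis such as (A2), or the smallness condition of Lemma 4.6, is necessary.

### 5.2 The exponents in Lemma 4.6 are attained

Let $D$ be the set of unit vectors in $\mathbb R^N$ with nonnegative entries. Take $K(x,x')=x^Tx'$ and $\tilde K=(1-\epsilon)K+\epsilon$, where $0<\epsilon\le1/(2N)$. Observe $y=\mathbf 1$ without noise at $x_i=e_i$. Then $A=I$, and Lemma 4.6 applies with $\sigma_\epsilon=\sigma_{\max}=1$ and $\epsilon_M=\epsilon$.

At $x=\mathbf 1/\sqrt N$ we have $\mu=\sqrt N$ and $\sigma=0$. Moreover,

$$
\tilde k=\big(1+(\sqrt N-1)\epsilon\big)x,\qquad \tilde Ax=\big(1+(N-1)\epsilon\big)x .
$$

It follows that

$$
\mu-\tilde\mu=\frac{N(\sqrt N-1)\,\epsilon}{1+(N-1)\epsilon},\qquad
|\sigma-\tilde\sigma|^2=\frac{(\sqrt N-1)^2\,\epsilon(1-\epsilon)}{1+(N-1)\epsilon}.
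$$

The denominators lie in $[1,3/2]$, so for $N\ge2$ the two errors have orders $N^{3/2}\epsilon$ and $(N\epsilon)^{1/2}$. The example uses a general perturbation in growing dimension. It does not exclude better rates for interpolants of a fixed kernel in a fixed dimension.

## 6 CONCLUSION

This work proves the posterior error theorem behind PK-MIQP by writing both errors as values of one bilinear form in the bordered kernel error. One application of Cauchy–Schwarz to each value replaces the resolvent expansions, recovers the original constants, and lowers the dependence on $N$. Future work could examine whether the sign pattern of interpolation errors gives still smaller exponents in fixed dimension.
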